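# Exact Bayes Risk and a Low-Degree Barrier for Estimating Random Sparse Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholding is rate-optimal for sparse covariance matrices, yet learned solvers are reported to be more accurate. We ask how much accuracy is available and how much of it can be computed. We consider $n\sim2\alpha d\log(p/d)$ Gaussian samples with covariance $I+W$. The entries of $W$ are independent and randomly signed, about $d=p^\theta$ per row are nonzero ($0<\theta<1$), each is $O(d^{-1/2})$, and the variance per row is below $1/4$. We determine the limiting mutual information for every $\alpha$, and the limiting Bayes risk for all but countably many $\alpha$. Both come from the global minimum of an explicit scalar potential. We also compute the risk of an unrolled polynomial-time iteration at every depth. When the nonzero entries have equal magnitude, there is an explicit interval of sample sizes on which the Bayes risk vanishes, while no polynomial estimator of degree $p^c$, for a constant $c>0$, asymptotically improves on the identity matrix. Below this interval no estimator does, and above it one layer suffices. The main tool is a dimension-free relation between mutual information and Bayes risk, valid for every prior on well-conditioned covariance matrices.

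## 1 Introduction

Sparse covariance estimation is a basic problem of high-dimensional statistics, and its rates are well understood. Thresholding the sample covariance is consistent [2] and minimax rate-optimal [3]. It can be combined with a positive definiteness constraint [4], and penalized likelihood provides an alternative [5]. Because so cheap a method attains the optimal rate, the problem appears to involve no conflict between statistics and computation.

Tian, Yang, Lian, Zhang and Peng [1] unroll the linearized alternating direction method of multipliers (LADMM) for the estimator of [4] and replace its proximal maps by trained blocks. In many of their experiments, including ones with independent randomly signed sparse entries, the learned solver has a smaller error than classical solvers. Their error bound adds an optimization term to the statistical error of the convex estimator, so it cannot describe such a gain. This leaves two questions. How small can the error be made? Can a sufficiently expressive unrolled solver attain that value?

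Exact answers are known in other models. Sparse regression [8] and sparse spiked matrices [9] have all-or-nothing transitions. For vector and rank-one signals, there are sharp guarantees for unrolled networks and message passing [6, 7]. Computational barriers are known for sparse principal components [10], and low-degree polynomials are a standard framework for such barriers [11, 12]. These results concern linear observations or low-rank signals. Here the signal has full rank and also determines the noise. To our knowledge, neither the Bayes risk nor a computational gap has been established for this model with $n\ll p$.

In this paper we prove four results. The last three concern the Gaussian model with independent sparse entries defined in Section 2.

1. For any prior with spectrum bounded above and below, the information in one more sample matches the Bayes risk under Stein's loss wherever that information varies slowly (Theorem 3.1).
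2. The mutual information and, away from transition points, the Bayes risk are given by a one-dimensional variational formula (Theorem 3.2). The potential may have several local minima.
3. An unrolled iteration has a risk given by a scalar recursion, and depth can strictly reduce it (Theorem 3.3).
4. If every entry is below the detection level of thresholding, polynomials of degree $p^c$ recover nothing (Theorem 3.4). This range includes cases with zero limiting Bayes risk (Corollary 3.1).

Section 2 describes the model and the iteration. Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A.

## 2 High-dimensional covariance matrix estimation

Fix $\theta\in(0,1)$ and $\alpha>0$, and let $p\to\infty$ with
$$d=p^\theta,\qquad \epsilon=d/p,\qquad L=\log(1/\epsilon),\qquad n=\lfloor2\alpha dL\rfloor,\qquad N=pdL/2 .$$
Let $a$ have a fixed symmetric law $\nu$ with $0<|a|\le a_+$ and $v:=\mathbb Ea^2<1/4$. Let $W$ be symmetric with zero diagonal and
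$$W_{ij}=\chi_{ij}a_{ij}/\sqrt d\qquad(i<j),$$
where the $\chi_{ij}\sim\mathrm{Bernoulli}(\epsilon)$ and $a_{ij}\sim\nu$ are all independent. Call this law $\mathbb P_0$. It is a normalized, sparser version of the third covariance design in [1].

Fix $r\in(2\sqrt v,1)$. The prior $\mathbb P$ is $\mathbb P_0$ conditioned on $\mathcal E=\{\|W\|\le r\}$, an event whose probability tends to one. Here $\|\cdot\|$ is the operator norm. Given $W$, the columns of $X_n=(x_1,\dots,x_n)$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma=I+W$. We write $S=X_nX_n^\top/n$. The risk of an estimator is
$$\mathcal R(\widehat\Sigma)=p^{-1}\mathbb E\|\widehat\Sigma-\Sigma\|_F^2 .$$
The trivial estimator $I$ has limiting risk $v$.

Let $\mu_q$ be the semicircle law of variance $q$ and $\mathrm{Cat}_k$ the $k$-th Catalan number. Define
$$g(q)=\int\frac{d\mu_q(x)}{1+x}=\frac2{1+\sqrt{1-4q}},\qquad \Psi(q)=-2\int\log(1+x)\,d\mu_q(x)=\sum_{k\ge1}\frac{\mathrm{Cat}_k}{k}q^k .$$
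Then $g=1+qg^2$, $\Psi'=g^2$ and $\Psi=2\log g-g+1$. For $q\in[0,v]$, the smallest fraction of nonzero entries that carries variance $q$ is
$$h(q)=\min\{\mathbb E\phi(a):0\le\phi\le1,\ \mathbb E[a^2\phi(a)]=q\}=\sup_{s\ge0}\{sq-\mathbb E(sa^2-1)_+\}.\tag{1}$$
The second expression follows from the Neyman–Pearson lemma. The function $h$ is convex and continuous.

We now define the iteration. Fix a smooth compactly supported $\varphi$ with $\varphi(x)=1/(1+x)$ on $[-r,r]$. Let $\mathcal C$ be the convex set of symmetric zero-diagonal matrices $M$ with $\|M\|\le r$ and $\max_i\sum_j|M_{ij}|\le2a_+\sqrt d$. Starting from $W^{(0)}=0$, set
$$\begin{aligned}
\Theta^{(k)}&=\varphi(W^{(k)}),\\
R^{(k)}&=W^{(k)}+\gamma_k\big(\Theta^{(k)}S\Theta^{(k)}-\Theta^{(k)}\big),\\
M^{(k+1)}&=\arg\min_{M\in\mathcal C}\ \tfrac12\|M-R^{(k)}\|_F^2+\lambda_kd^{-1/2}\|M\|_{1,\mathrm{off}},\\
W^{(k+1)}&=\xi_k(M^{(k+1)}).
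\end{aligned}\tag{2}$$
Here $\varphi$ acts on eigenvalues, $\|M\|_{1,\mathrm{off}}=\sum_{i\ne j}|M_{ij}|$, and $\xi_k$ acts on entries by
$$\xi_k(x)=\big(x+\lambda_kd^{-1/2}\operatorname{sgn}x\big)\,\mathbf 1\{|x|>(\tau_k-\lambda_k)d^{-1/2}\}.$$
Each layer has three scalar parameters $\gamma_k,\lambda_k,\tau_k$. The first layer is a constrained soft-thresholding problem of the type in [1, 4], followed by removal of the shrinkage. Later layers solve the same problem after a gradient step on the likelihood.

## 3 Theoretical Properties

### 3.1 Statistical error analysis

We write $\mathsf I$ for mutual information and $\mathsf H$ for entropy. For an arbitrary prior on $\Sigma$, put $\bar\Sigma_k=\mathbb E[\Sigma\mid X_k]$ and
$$\iota_k=\mathsf I(\Sigma;x_{k+1}\mid X_k),\qquad \mathcal L_k=\tfrac12\mathbb E[\log\det\bar\Sigma_k-\log\det\Sigma].$$
The sequence $\iota_k$ is nonincreasing. The number $\mathcal L_k$ is the Bayes risk under Stein's loss $\mathrm{KL}(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\widehat\Sigma))$.

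**Theorem 3.1 (Information and Bayes risk).** *Let $\Sigma$ have any law with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$, and let the samples be independent $\mathcal N(0,\Sigma)$ given $\Sigma$. For all $p\ge1$, $k\ge0$ and $\eta\in(0,1]$,*
$$\iota_{k+1}\le\mathcal L_{k+1}\le(1+\eta)\iota_k+C_\kappa\eta^{-2}(\iota_k-\iota_{k+1}),$$
*where $C_\kappa$ depends only on $\kappa$.*

This plays the role that the I-MMSE relation [13] plays for additive noise. It is classical that $\iota_k$ is the risk of the Bayes predictive density (see [14]), which is a mixture of Gaussians. The theorem says that a single Gaussian does as well, to leading order, whenever $\iota_{k+1}/\iota_k$ is close to one.

We return to the model of Section 2 and define the potential
$$\Phi_\alpha(q)=h(q)+\alpha\{\Psi(v)-\Psi(q)\},\qquad q\in[0,v].$$

**Theorem 3.2 (Exact Bayes risk).** *In the model of Section 2, for every $\alpha>0$,*
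$$N^{-1}\mathsf I(\Sigma;X_n)\to\min_{q\in[0,v]}\Phi_\alpha(q).$$
*For all but countably many $\alpha$ the minimizer $q^\star$ is unique. Whenever it is unique,*
$$\inf_{\widehat\Sigma}\mathcal R(\widehat\Sigma)\to v-q^\star,\qquad 4\mathcal L_n/p\to\Psi(v)-\Psi(q^\star).$$

The first term of $\Phi_\alpha$ is the cost of locating the recovered entries. The second is the information that the samples carry about the others. The first is convex and the second is strictly concave, so the minimizer can jump as $\alpha$ grows.

### 3.2 Risk of the unrolled iteration

**Theorem 3.3 (Risk at every depth).** *In the model of Section 2, let $q_0=0$ and choose constants*
$$\gamma_k=g(q_k)^{-2},\qquad \tau_k>\lambda_k>\frac1{g(q_k)\sqrt\alpha},\qquad \nu(\{\tau_k\})=0,$$
*where $q_{k+1}=\mathbb E[a^2\mathbf 1\{|a|>\tau_k\}]$. Then $\mathcal R(I+W^{(k)})\to v-q_k$ for every fixed $k$.*

By left continuity, thresholds near their lower limits approximate any finite number of steps of the recursion
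$$q\mapsto\mathbb E\big[a^2\mathbf 1\{\alpha g(q)^2a^2>1\}\big].$$
Started at zero, this recursion increases to its smallest fixed point $q_{\rm alg}$. Hence (2) comes arbitrarily close to the Bayes risk whenever $q_{\rm alg}=q^\star$.

Entries already found raise the signal-to-noise ratio of the others by the factor $g(q)^2$, much as in successive decoding [21]. For example, let $a^2$ be uniform on $\{0.16,0.24\}$ and $\alpha=5$. The best value that the theorem gives for one layer is $0.08$. Since $5\cdot0.16\cdot g(0.12)^2>1$, two layers achieve limiting risk zero.

### 3.3 Limits of polynomial blocks

**Theorem 3.4 (Low-degree barrier).** *In the model of Section 2, suppose $\alpha a_+^2<1$. There is $c>0$ such that $\mathcal R(\widehat\Sigma)\ge v-o(1)$, uniformly over estimators whose entries are polynomials in $X_n$ of degree at most $p^c$.*

This covers the learned LADMM of [1] with $K$ layers and an initialization affine in $S$, provided its blocks are polynomials of degree at most $D_0$ in their argument and $S$, with $2D_0^{2K}\le p^c$. The coefficients and entrywise step sizes may be arbitrary, as long as they are chosen independently of the test instance.

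**Corollary 3.1 (Two thresholds).** *In the model of Section 2, let $a=\pm\sqrt v$.*

1. *If $\alpha<1/\Psi(v)$, the Bayes risk tends to $v$.*
2. *If $1/\Psi(v)<\alpha<1/v$, the Bayes risk tends to $0$, but for some $c>0$ every polynomial estimator of degree at most $p^c$ has risk at least $v-o(1)$.*
3. *If $\alpha>1/v$, one suitably tuned layer of (2) has risk tending to $0$.*

Indeed, here $h(q)=q/v$, so $\Phi_\alpha$ is strictly concave with endpoint values $\alpha\Psi(v)$ and $1$. The middle interval is never empty, because $\Psi(v)=v+v^2+\cdots$. The ratio of its endpoints tends to $8\log2-4\approx1.545$ as $v\uparrow1/4$.

## 4 Conclusion

For Gaussian data with a random sparse covariance matrix, we found the exact Bayes risk and showed that unrolling can improve on a single thresholding step. We also found a range of sample sizes in which the matrix is consistently estimable, yet low-degree estimators recover nothing. This range has constant relative width, so rate bounds cannot detect it.

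Theorem 3.4 is a lower bound for polynomials, and does not cover all polynomial-time algorithms. It also requires $\alpha a_+^2<1$. When $0<q_{\rm alg}<q^\star$, we have not shown that $v-q_{\rm alg}$ is the best low-degree risk. We do not analyze how the parameters of (2) would be trained.

## Appendix A Proofs for Results

Constants may change from line to line, and "w.h.p." means with probability tending to one. We use standard concentration inequalities [23] and the following two facts.

**(F1)** Let a symmetric zero-diagonal matrix have i.i.d. symmetrically distributed entries above the diagonal, bounded by $a_+/\sqrt d$ and of variance $q/p$ with $q\le v$. Its spectral distribution converges to $\mu_q$, and its norm exceeds $r$ with probability at most $pe^{-cd}$ [22]. In particular, $\mathbb P_0(\mathcal E^c)\le pe^{-cd}$.

**(F2)** W.h.p. every row of $W$ has at most $2d$ nonzero entries. For each bounded function $u$, $\max_i|d^{-1}\sum_j\chi_{ij}u(a_{ij})-\mathbb Eu(a)|\to0$ in probability.

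### A.1 Proof of Theorem 3.1

The predictive density minimizes the expected Kullback–Leibler loss, so $\iota_{k+1}\le\mathcal L_{k+1}$. For the upper bound we show that the score of the predictive density is nearly linear. The rotation used below is in the spirit of the doubling argument of [15].

For $t>0$ let $\Gamma=\Sigma+tI$ and $y=x_{k+1}+\sqrt t\,z$, where $z$ is an independent standard Gaussian vector. Define
$$\rho(y)=\mathbb E[\Gamma^{-1}y\mid y,X_k],\qquad e_k(t)=\mathbb E|\Gamma^{-1}y-\rho(y)|^2,\qquad \delta(t)=e_k(t)-e_{k+1}(t).$$
The function $-\rho$ is the score of $y$ given $X_k$, and it is odd. De Bruijn's identity gives $\frac{d}{dt}\mathsf I(\Sigma;y\mid X_k)=-e_k(t)/2$. Therefore
$$\int_0^\infty e_k\,dt=2\iota_k,\qquad\int_0^\infty\delta\,dt=2(\iota_k-\iota_{k+1}).$$

**Step 1: Linearity given $\Sigma$.** Let $y_1,y_2$ be fresh copies of $y$, independent given $\Sigma$, and put $B=\mathbb E[\Gamma^{-1}\mid y_1,y_2,X_k]$. Since $y_2$ is a noisy version of one more sample, $\mathbb E|\Gamma^{-1}y_1-By_1|^2\ge e_{k+1}(t)$. By Pythagoras,
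$$\mathbb E|By_1-\rho(y_1)|^2\le\delta(t).$$
The same bound holds for $y_2$. It also holds for $y_3=(y_1+y_2)/\sqrt2$, because rotating the pair preserves its conditional law and the $\sigma$-field it generates. Hence
$$\mathbb E\big|\rho(y_3)-(\rho(y_1)+\rho(y_2))/\sqrt2\big|^2\le(1+\sqrt2)^2\delta(t)\le6\delta(t).$$

Condition on $(\Sigma,X_k)$ and expand $\rho$ in Hermite polynomials for $\mathcal N(0,\Gamma)$. A component of odd degree $j$ contributes to the left side its squared norm times $2-2^{(3-j)/2}$. This factor is at least one for $j\ge3$. Thus
$$\rho(y)=Ay+\rho^\perp(y),\qquad\mathbb E|\rho^\perp|^2\le6\delta(t),\qquad\mathbb E\|(\Gamma^{-1}-A)\Gamma^{1/2}\|_F^2\le e_k(t),$$
where the matrix $A$ depends on $(\Sigma,X_k)$.

**Step 2: Estimating $A$.** The matrix $\widehat A=t^{-1/2}\mathbb E_z[\rho(x_{k+1}+\sqrt t\,z)z^\top]$ is a function of $X_{k+1}$. Bessel's inequality gives $\mathbb E\|\widehat A-A\|_F^2\le6\delta(t)/t$.

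Put $\bar\Gamma=\bar\Sigma_{k+1}+tI$. Among functions $A'$ of $X_{k+1}$, the quantity $\mathbb E\|(\Gamma^{-1}-A')\Gamma^{1/2}\|_F^2$ is minimized by $\bar\Gamma^{-1}$, with value $\ell(t)=\mathbb E\operatorname{Tr}(\Gamma^{-1}-\bar\Gamma^{-1})$. Consequently
$$\ell(t)\le(1+\eta)e_k(t)+6(1+\eta^{-1})(1+\kappa/t)\,\delta(t).\tag{3}$$

**Step 3: Integration.** We have $\int_0^\infty\ell\,dt=2\mathcal L_{k+1}$. Also $\ell(t)=\mathbb E\|\bar\Gamma^{-1}(\Sigma-\bar\Sigma_{k+1})\Gamma^{-1/2}\|_F^2$. With $m=\mathbb E\|\Sigma-\bar\Sigma_{k+1}\|_F^2$, this gives $m(\kappa+t)^{-3}\le\ell(t)\le\kappa^3m$.

For $t_0=\eta/(4\kappa^5)$ it follows that $\int_0^{t_0}\ell\,dt\le\eta\mathcal L_{k+1}$. Integrating (3) over $t\ge t_0$ yields
$$(1-\eta/2)\mathcal L_{k+1}\le(1+\eta)\iota_k+C_\kappa\eta^{-2}(\iota_k-\iota_{k+1}).$$
Replacing $\eta$ by $\eta/3$ completes the proof. ∎

### A.2 Proof of Theorem 3.2

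The set of recovered entries may depend on $W$ in any way. We therefore need a spectral bound that holds for all subgraphs of its support at once. The reduction to a quadratic vector equation follows the approach of Augeri [18].

Let $\psi$ be a bounded Lipschitz function equal to $-2\log(1+x)$ on $[-r,r]$.

**Lemma A.1.** *Fix $\eta>0$. W.h.p., uniformly over symmetric $B$ with $B_{ij}\in\eta d^{-1/2}\mathbb Z$ and $|B_{ij}|\le|W_{ij}|$,*
$$\frac1p\operatorname{Tr}\psi(B)\le\frac1p\sum_i\Psi(q_i\wedge v)+o(1),\qquad q_i=\sum_jB_{ij}^2 .$$

*Proof.* We work under $\mathbb P_0$. Put $V_{ij}=B_{ij}^2$. By (F2), $\max_iq_i\le v+o(1)$. The equation
$$u_i=-\Big(z+\sum_jV_{ij}u_j\Big)^{-1}\tag{4}$$
has a unique solution in the upper half-plane. The average of the $u_i$ is the Stieltjes transform of a symmetric probability measure $\mu_V$ supported in $\{|x|\le2\max_i\sqrt{q_i}\}$ [19].

Expanding (4) in $1/z$ shows that the moment of order $2k$ of $\mu_V$ is $p^{-1}\sum_T\hom(T,V)$. The sum runs over the $\mathrm{Cat}_k$ rooted plane trees with $k$ edges, and $\hom(T,V)$ is the sum over all labelings $(i_s)$ of the vertices of $\prod_{st\in T}V_{i_si_t}$.

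Label $T$ by the stationary Markov chain with transitions $V_{ij}/q_i$. Hölder's inequality gives Sidorenko's bound [20]:
$$\hom(T,V)=\Big(\sum_iq_i\Big)\,\mathbb E\prod_sq_{i_s}^{\deg s-1}\le\sum_iq_i^k .$$
Hence $\int\psi\,d\mu_V\le p^{-1}\sum_i\Psi(q_i)$.

It remains to compare $\mu_V$ with the spectral distribution of $B$. Both have bounded second moments. So it suffices to compare Stieltjes transforms, uniformly in $B$, at each fixed $z$ with $\operatorname{Im}z\ge2$.

Let $G=(B-z)^{-1}$. Let $G^J$ be the resolvent after the rows and columns in $J$ are set to zero. The rank inequality gives $\|G-G^J\|_F^2\le2|J|$. Fix a small $\zeta>0$ and take $|J|=\lceil\zeta p\rceil$. For $i\in J$, let $b$ be row $i$ of $B$ restricted to $J^c$. The Schur complement formula reads
$$G^{J\setminus i}_{ii}=-\Big(z+\sum_{j\notin J}V_{ij}G^J_{jj}+E_i\Big)^{-1},\qquad E_i=\sum_{j\ne l}b_jb_lG^J_{jl}.\tag{5}$$

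*We claim that w.h.p., for all $J$ and $B$, at most $\zeta|J|$ indices $i\in J$ have $|E_i|>C\zeta$.*

Fix $J$ and condition on $W$ restricted to $J^c\times J^c$. By (F2) we may assume that there are at most $e^{C_\eta pd}$ choices of $G^J$. Fix one. The supports $T_i\subset J^c$ of the rows $i\in J$ of $W$ are independent random sets, and we need only consider $|T_i|\le2d$.

The quantity $E_i$ is four times the average of $b'^\top G^Jb''$ over all splittings $b=b'+b''$ with disjoint supports. List $T_i$ in random order. There are at most $e^{C_\eta d}$ ways to assign a value and a side to each position in the list. Fix one, and reveal the positions belonging to $b''$.

The vector $G^Jb''$ has bounded length, so at most $Cd/\zeta^2$ of its coordinates exceed $\zeta/\sqrt d$ in modulus. Each remaining position hits one of these with conditional probability at most $C\epsilon/\zeta^2$. If fewer than $\zeta^2d$ positions do so, Cauchy–Schwarz gives $|b'^\top G^Jb''|\le C\zeta$.

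Thus row $i$ admits a choice of $b$ with $|E_i|>C\zeta$ with probability at most $e^{C_\eta d}(C\epsilon/\zeta^2)^{\zeta^2d}\le e^{-c_\zeta dL}$. The probability of more than $\zeta|J|$ such rows is at most $2^pe^{-c_\zeta pdL}$. Since $L\to\infty$, a union bound over $J$ and $G^J$ proves the claim.

Now fix $B$ and average (5) over uniform $J$ and $i\in J$. Given $J\setminus i$, the index $i$ is uniform on its complement. The rank inequality therefore bounds the averages of
$$|G^{J\setminus i}_{ii}-G_{ii}|\qquad\text{and}\qquad\sum_jV_{ij}|G^{J\setminus i}_{jj}-G_{jj}|$$
by $C\sqrt\zeta$. Replacing $G^{J\setminus i}$ by $G^J$ in the second sum costs $O(1/d)$, because their difference has bounded rank and norm. The average of $\sum_{j\in J}V_{ij}$ is $O(\zeta)$.

So the vector $(G_{ii})$ solves (4) with mean absolute error $O(\sqrt\zeta)$. For $\operatorname{Im}z\ge2$, the right side of (4) is a contraction in $\ell_1$ with constant at most $1/4$. Hence $p^{-1}\sum_i|G_{ii}-u_i|\le C\sqrt\zeta$, and $\zeta$ was arbitrary. ∎

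*Proof of Theorem 3.2.* Write $\mathsf I_k=\mathsf I(W;X_k)$. For random matrices, write $\langle A,B\rangle_*=p^{-1}\mathbb E\operatorname{Tr}(AB)$, with norm $\|\cdot\|_*$. "Rounding" means rounding toward zero to a multiple of $\eta/\sqrt d$.

**Step 1: Upper bound.** Take $q\in[0,v]$ and an even optimal $\phi$ in (1). Form $U$ by keeping each nonzero entry of $W$ independently with probability $\phi(a_{ij})$, and rounding it. Under $\mathbb P_0$, and hence under $\mathbb P$, we have $\mathsf H(U)\le(h(q)+o(1))N$.

Put $\widehat\Sigma=I+U$ if $\|U\|\le r$, and $\widehat\Sigma=I$ otherwise. Then
$$\mathsf I_n\le\mathsf H(U)+n\,\mathsf I(W;x_1\mid U)\le\mathsf H(U)+n\,\mathbb E\,\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\widehat\Sigma)\big).$$
Under $\mathbb P_0$, entries with $U_{ij}=0$ have conditional mean zero given $U$. So $\mathbb E\operatorname{Tr}\widehat\Sigma^{-1}(W-U)=O(\eta p)+o(p)$. By (F1), the expected divergence is $\frac p4\{\Psi(v)-\Psi(q)+O(\eta)+o(1)\}$.

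Since $np/4\sim\alpha N$, letting $\eta\to0$ gives $\limsup\mathsf I_n/N\le\min\Phi_\alpha$.

**Step 2: Slopes.** The sequence $\mathsf I_k$ is concave with increments $O(p)$. Pass to a subsequence along which $\mathsf I_{\lfloor2\beta dL\rfloor}/N$ converges locally uniformly to a concave function $\mathcal I(\beta)$. If $k\sim2\beta dL$ and $\mathcal I$ is differentiable at $\beta$, then $4\iota_k/p\to\mathcal I'(\beta)$. Theorem 3.1 then gives
$$4\mathcal L_k/p\to\mathcal I'(\beta).\tag{6}$$
By continuity, it suffices to prove the lower bound when $\mathcal I$ is differentiable at $\alpha$.

**Step 3: The recoverable entries.** Let $\bar W=\mathbb E[W\mid X_n]$. For each pair $e=\{i,j\}$, put $f_e=\sqrt d\,|\bar W_e|/a_+\in[0,1]$. Then $\sum_e\mathbb Ef_e\le pd$. Define
$$A=\{e:W_e\ne0,\ \mathbb E[f_e\mid W]\ge\eta\}.$$
From now on, $U$ is the rounded restriction of $W$ to $A$. It is a function of $W$ alone. We claim that
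$$\mathsf H(U\mid X_n)=o(N).\tag{7}$$

We use reverse hypercontractivity, as in the strong converses of [17]. Borell's inequality [16] states the following. If $(G_0,G)$ consists of independent bivariate Gaussian pairs with squared correlations at most $1-s$, then for $f\ge0$,
$$\mathbb E\log\mathbb E[f(G)\mid G_0]\ge s^{-1}\log\mathbb E[f(G)^s] .$$

For small $t>0$, write $X_n=X^0+\sqrt t\,Z$. Here $X^0$ has $\mathcal N(0,\Sigma-tI)$ columns and $Z$ is independent standard Gaussian noise. Put $f_e^0=\mathbb E[f_e\mid X^0]$, which also equals $\mathbb E[f_e\mid X^0,W]$.

Given $W$, Borell's inequality applies in the eigenbasis of $\Sigma$ with $s=t/2$. Since $f_e^s\ge f_e$, it gives
$$\mathbb E[\log f_e^0\mid W]\ge(2/t)\log\eta\qquad(e\in A).$$
Predicting the event $e\in A$ with probability $f_e^0/2$, we obtain
$$\mathsf H(A\mid X^0)\le\sum_e\mathbb E\big[\mathbf 1\{e\in A\}\log(2/f_e^0)+f_e^0\big]\le C_{t,\eta}\,pd .$$
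Also $\mathsf H(U\mid A)\le C_\eta pd$. Adding independent noise increases differential entropy, so
$$\mathsf I(W;X^0\mid X_n)=\mathsf I(W;X^0)-\mathsf I(W;X_n)\le\tfrac n2\,\mathbb E[\log\det\Sigma-\log\det(\Sigma-tI)]\le CtN .$$
Therefore $\mathsf H(U\mid X_n)\le C_{t,\eta}pd+CtN$. Since $pd=o(N)$ and $t$ is arbitrary, (7) follows.

**Step 4: The posterior mean is close to $U$.** By (7), for $k\ge n$,
$$\mathsf I_k=\mathsf H(U)+\mathsf I(W;X_k\mid U)+o(N).$$
The conditional information is concave in $k$ and vanishes at $k=0$. By this identity, it has the same limiting slopes as $\mathsf I_k$ at differentiability points $\beta>\alpha$. Letting $\beta\downarrow\alpha$ gives
$$\mathcal I(\alpha)\ge\limsup\mathsf H(U)/N+\alpha\mathcal I'(\alpha).\tag{8}$$

For such a $\beta$, take $k\sim2\beta dL$ and put $\widetilde W=\mathbb E[W\mid X_k,U]$. Apply Theorem 3.1 conditionally on $U$ and average. This shows that (6) also holds for the Stein risk of $I+\widetilde W$. Since $\bar W=\mathbb E[\widetilde W\mid X_n]$, strong concavity of $\log\det$ gives
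$$\|\widetilde W-\bar W\|_*^2\le4\{\mathcal I'(\alpha)-\mathcal I'(\beta)\}+o(1).$$
We have $\langle U,W-\widetilde W\rangle_*=0$. Letting $\beta\downarrow\alpha$, we get $\langle U,W-\bar W\rangle_*\to0$. Now
$$\|\bar W-U\|_*^2=\langle\bar W,W-U\rangle_*+\langle U,W-\bar W\rangle_*-\langle U,W-U\rangle_* .$$
The first and third terms are $O(\eta)$, by the definition of $A$ and the size of the rounding error. Thus
$$\|\bar W-U\|_*^2\le C\eta+o(1).\tag{9}$$

**Step 5: Lower bound.** Let $q_i=\sum_jU_{ij}^2$, and let $d_i$ be the number of nonzero entries in row $i$ of $U$.

A given value of $U$ with $j$ edges has probability at most $\epsilon^j/\mathbb P_0(\mathcal E)$, since all these edges must occur in $W$. Hence $\mathsf H(U)\ge\frac L2\sum_i\mathbb Ed_i-o(1)$. For each $s\ge0$,
$$sq_i-d_i/d\le d^{-1}\sum_j\chi_{ij}(sa_{ij}^2-1)_+ .$$
By Dini's theorem, finitely many values of $s$ approximate the supremum in (1) uniformly. Together with (F2), this gives
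$$\mathsf H(U)/N\ge p^{-1}\sum_i\mathbb E\,h(q_i\wedge v)-o(1).$$

Next, $4\mathcal L_n/p=p^{-1}\mathbb E\operatorname{Tr}[\psi(W)-\psi(\bar W)]$. By (6), (9), the Hoffman–Wielandt inequality and Lemma A.1,
$$\mathcal I'(\alpha)\ge\Psi(v)-p^{-1}\sum_i\mathbb E\,\Psi(q_i\wedge v)-C\sqrt\eta-o(1).$$
Substituting both bounds into (8), we find
$$\mathcal I(\alpha)\ge\limsup\ p^{-1}\sum_i\mathbb E\,\Phi_\alpha(q_i\wedge v)-C\sqrt\eta.\tag{10}$$
So every subsequential limit equals $\min\Phi_\alpha$.

**Step 6: Risks.** Since $\Psi$ is strictly increasing, the concave function $\alpha\mapsto\min\Phi_\alpha$ is differentiable exactly where the minimizer is unique. This excludes at most countably many $\alpha$. At the other points its derivative is $\Psi(v)-\Psi(q^\star)$, and (6) gives the Stein risk.

Moreover, (10) forces $p^{-1}\sum_i\mathbb E|q_i-q^\star|\to0$ as $p\to\infty$ and then $\eta\to0$. By (9), $\|\bar W\|_*^2\to q^\star$. The Bayes risk is $\|W\|_*^2-\|\bar W\|_*^2$, which tends to $v-q^\star$. ∎

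### A.3 Proof of Theorem 3.3

Let $B_0=0$, and let $B_{k+1}$ keep the entries of $W$ with $|a_{ij}|>\tau_k$. We prove by induction that $\|W^{(k)}-B_k\|_F^2=o(p)$ in probability. This suffices, because $\|W^{(k)}\|_F^2$ and $\|W\|_F^2$ are bounded by $Cp$.

All estimates below hold in probability. Write $B=B_k$, $q=q_k$, $g=g(q)$, $W'=W-B$ and $\Theta=\varphi(B)$. W.h.p. $\Theta=(I+B)^{-1}$.

**Step 1: An oracle layer.** Let $b$ be row $i$ of $B$ without its diagonal entry. Let $\Theta^{[i]}$ be the inverse of the corresponding minor of $I+B$, which is independent of $b$ under $\mathbb P_0$. Then
$$\Theta_{ii}=(1-b^\top\Theta^{[i]}b)^{-1},\qquad\Theta_{ij}=-\Theta_{ii}(\Theta^{[i]}b)_j .$$
Talagrand's inequality for $b\mapsto|(\Theta^{[i]})^{1/2}b|$, together with (F1), gives $b^\top\Theta^{[i]}b\to qg$ uniformly in $i$. Hence $\max_i|\Theta_{ii}-g|\to0$. Bernstein's inequality gives $\max_{i\ne j}|\Theta_{ij}|=O(\log p/\sqrt d)$.

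Under $\mathbb P_0$ and given $B$, the entries of $W'$ are independent and centered, with variance $O(1/p)$. In $(\Theta W'\Theta)_{ij}$, their coefficients have a bounded sum of squares. Every coefficient except that of $W'_{ij}$ is $O(\log p/\sqrt d)$. Another application of Bernstein's inequality gives
$$\max_{i,j}|(\Theta W'\Theta)_{ij}-g^2W'_{ij}|=o(d^{-1/2}).$$

Put $R^\circ=B+g^{-2}(\Theta S\Theta-\Theta)$. It follows that $\mathbb E[R^\circ\mid W]=W+o(d^{-1/2})$ entrywise. The covariance $\Theta\Sigma\Theta$ of $\Theta x_1$ has diagonal $g+o(1)$ and off-diagonal entries $o(1)$. So for $i\ne j$ and fixed $s>0$, Bernstein's inequality yields
$$\mathbb P\big(|R^\circ_{ij}-W_{ij}|>s/\sqrt d\ \big|\ W\big)\le\epsilon^{\alpha g^2s^2-o(1)}.$$
All off-diagonal errors are therefore $O(d^{-1/2})$. Since $\alpha g^2\lambda_k^2>1$, only $o(pd)$ of them exceed $\lambda_k/\sqrt d$. On the support of $W$, their sum of squares is $O(pd/n)+o(p)=o(p)$.

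Let $\widetilde M$ and $M^\circ$ be the zero-diagonal soft-thresholdings of $R^\circ$ and $W$ at level $\lambda_k/\sqrt d$. We have shown that
$$\|\widetilde M-M^\circ\|_F^2=o(p),\qquad\langle R^\circ-W,M^\circ\rangle=o(p).\tag{11}$$
By (F1) and (F2), $M^\circ\in\mathcal C$ w.h.p.

**Step 2: Reusing the samples.** Let $Q$ be a function of $W$ with bounded norm. Chevet's inequality and $n\asymp d\log p$ give
$$\mathbb E\sup\{|t^\top QX_n|:|t|_2\le1,\ |t|_1\le C\sqrt d\}\le C'\sqrt n.\tag{12}$$
Write $\varphi(x)=\int\hat\varphi(s)e^{\mathrm isx}ds$. Duhamel's formula gives
$$\Theta^{(k)}-\Theta=\mathrm i\int\hat\varphi(s)\int_0^se^{\mathrm i(s-u)W^{(k)}}(W^{(k)}-B)e^{\mathrm iuB}\,du\,ds .$$
So $\|\Theta^{(k)}-\Theta\|_F^2=o(p)$.

The rows of $W^{(k)}-B$ have $O(d)$ nonzero entries, by the definitions of $\mathcal C$ and $\xi_{k-1}$. Apply (12) to each row, with $Q=e^{\mathrm iuB}$, and integrate. This shows that $\Delta=(\Theta^{(k)}-\Theta)X_n$ satisfies $\|\Delta\|_F^2=o(np)$.

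With $Y=\Theta X_n$, we have
$$\Theta^{(k)}S\Theta^{(k)}-\Theta S\Theta=n^{-1}(\Delta Y^\top+Y\Delta^\top+\Delta\Delta^\top).$$
Uniformly over $M\in\mathcal C$, (12) gives $\|MY\|_F=O(\sqrt{np})$. The spectral constraint gives $|\langle M,\Delta\Delta^\top\rangle|\le\|\Delta\|_F^2$. Hence
$$\sup_{M\in\mathcal C}|\langle R^{(k)}-R^\circ,M\rangle|=o(p).\tag{13}$$

**Step 3: Completing the layer.** Let
$$F(M)=\tfrac12\|M\|_F^2-\langle R^\circ,M\rangle+\lambda_kd^{-1/2}\|M\|_{1,\mathrm{off}}.$$
Over symmetric zero-diagonal matrices, $F$ is minimized by $\widetilde M$, with value $-\frac12\|\widetilde M\|_F^2$. Also $F(M^\circ)=-\frac12\|M^\circ\|_F^2+\langle W-R^\circ,M^\circ\rangle$. By (13) and (11),
$$F(M^{(k+1)})\le F(M^\circ)+o(p)\le F(\widetilde M)+o(p).$$
Strong convexity gives $\|M^{(k+1)}-M^\circ\|_F^2=o(p)$.

Finally, $\xi_k(M^\circ)=B_{k+1}$. If $x^\circ$ is at least $\zeta/\sqrt d$ away from the jumps of $\xi_k$, then $|\xi_k(x)-\xi_k(x^\circ)|\le C_\zeta|x-x^\circ|$. The other entries contribute at most $Cp\,\nu(||a|-\tau_k|\le\zeta)+o(p)$ to the squared error. Letting $\zeta\to0$ completes the induction. ∎

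### A.4 Proof of Theorem 3.4

We compare the model with an additive Gaussian channel whose posterior has independent entries. Choose $\eta>0$ with $(1+\eta)\alpha a_+^2<1$. Let $f$ be a polynomial in $X_n$ of degree at most $D=p^c$, where $c<\theta$ will be chosen small.

Let $F(M)$ be the mean of $f$ when the covariance is $I+M$. It extends to a polynomial on the space $\mathbb S$ of symmetric matrices. Gradients refer to the Frobenius inner product on $\mathbb S$. Put $s=n/2+D$ and $s'=(1+\eta)s$.

**Step 1: A second moment bound.** We claim that for $\Sigma=I+W\succ0$,
$$\mathbb E[f^2\mid W]\ge\sum_k\frac{\langle\nabla^kF(W),(\Sigma\otimes\Sigma)^{\otimes k}\nabla^kF(W)\rangle}{k!\,s^k}.\tag{14}$$
A linear change of variables reduces this to the case $\Sigma=I$.

For $T\in\mathbb S^{\otimes k}$, let $H_T$ be the Wick-ordered version of $\langle T,(X_nX_n^\top/2)^{\otimes k}\rangle$. It lies in the Hermite space of degree $2k$. Gaussian integration by parts gives $\langle\nabla^kF,T\rangle=\mathbb E[fH_T]$.

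By Wick's formula, $\mathbb EH_T^2=\sum_\sigma w_\sigma\langle T,\sigma T\rangle$. The sum runs over permutations of the $2k$ tensor indices, and the weights $w_\sigma\ge0$ do not depend on $p$. Taking $p=1$ shows that
$$\sum_\sigma w_\sigma=k!\prod_{j=0}^{k-1}(n/2+j)\le k!\,s^k\qquad(k\le D).$$
Since $\langle T,\sigma T\rangle\le\langle T,T\rangle$, Bessel's inequality proves (14).

**Step 2: The auxiliary channel.** Under $\mathbb P_0$, let $Y=W+Z/\sqrt{s'}$, with $Z$ standard Gaussian in $\mathbb S$. Let $\tilde f$ be the polynomial whose Gaussian smoothing at this noise level equals $F$. Put
$$\mathcal A=(1+\eta)\Sigma\otimes\Sigma-I,\qquad\mathcal Q=\sum_{j\le D}\frac{\langle\nabla^j\tilde f(Y),\mathcal A^{\otimes j}\nabla^j\tilde f(Y)\rangle}{j!\,s'^j}.$$
Apply Parseval's identity in $Z$ to each term, and then the binomial theorem. This shows that $\mathbb E_0[\mathcal Q\mid W]$ equals the right side of (14). Hence
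$$\mathbb Ef^2\ge\mathbb E_0[\mathbf 1_{\mathcal E}\mathcal Q].\tag{15}$$

Let $m_e$ and $\sigma_e^2$ be the mean and variance of $W_e$ given $Y$, and let $\pi_e=\mathbb P_0(W_e\ne0\mid Y)$. These depend only on $Y_e$.

The variable $y=\sqrt{2s'}\,Y_e$ has unit noise variance. For large $p$ its signal has magnitude at most $\sqrt{2\beta L}$, for a fixed $\beta<1$. Bayes' rule gives $\pi_e\le2\epsilon e^{y^2/2}$. Splitting at $|y|=\sqrt{(1+\beta)L}$, we get $\mathbb E_0[\pi_e\mid W_e\ne0]\le Cp^{-c_1}$ for some $c_1>0$. Therefore
$$\mathbb E_0m_e^2=\mathbb E_0[m_eW_e]\le Cp^{-1-c_1}.\tag{16}$$

Put $\bar\sigma^2=\mathbb E_0\sigma_e^2$. Let $\mathcal G$ be the event, determined by $Y$, that
$$\|(m_{ij})\|\le p^{-c_2},\qquad\|(\sigma_{ij}^2)-\bar\sigma^2\mathbf 1\mathbf 1^\top\|\le p^{-c_2},\qquad\max_i\sum_j\pi_{ij}\le2d .$$
The first matrix has independent centered entries of size $O(d^{-1/2})$ and row variance $O(p^{-c_1})$. For the second, both quantities are $O(1/d)$, apart from a negligible diagonal. For small $c_2>0$, the matrix and scalar Bernstein inequalities give $\mathbb P_0(\mathcal G^c\cup\mathcal E^c)\le\exp(-p^{c_2})$.

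**Step 3: Positivity.** We claim that, if $c$ is small enough, then on $\mathcal G$
$$\mathbb E_0[\mathcal A^{\otimes j}\mid Y]\succeq0\qquad\text{for all }j\le D.\tag{17}$$

Let $u_1,\dots,u_p$ be the standard basis, and put $E_{ij}=u_iu_j^\top+u_ju_i^\top$. The conditional cumulants of $W$ are the symmetric operators
$$\mathcal K_l=\sum_e\mathrm{cum}_l(W_e\mid Y)\,E_e^{\otimes l}.$$
The moment $\mathbb E_0[W^{\otimes l}\mid Y]$ is the sum, over set partitions of the $l$ factors, of the corresponding tensor products of cumulants. On $\mathcal G$ these satisfy three bounds.

- $\|\mathcal K_1\|\le p^{-c_2}$.
- Let $\omega=\sum_iu_i\otimes u_i$ and $P=\bar\sigma^2\omega\omega^\top\succeq0$. On the span of the $u_i\otimes u_i$, the operator $\mathcal K_2$ acts as the matrix $(\sigma^2_{ij})$. On the orthogonal complement it is a weighted swap of norm $O(1/d)$. So $\|\mathcal K_2-P\|\le p^{-c_2}+C/d$.
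- For $l\ge3$, we have $|\mathrm{cum}_l(W_e\mid Y)|\le l^l\pi_e(a_+/\sqrt d)^l$. A basis tensor is annihilated by $E_e^{\otimes l}$ unless $e$ contains its first index. Bounding row sums gives $\|\mathcal K_l\|\le2d\,(la_+/\sqrt d)^l\le(Cl\,d^{-1/6})^l$.

For a set $J$ of tensor factors, let $P_J\succeq0$ be the sum over perfect matchings of $J$ of the tensor products of copies of $P$. Let $R_J$ be the sum over set partitions of $J$ described above, with $\mathcal K_2$ replaced by $\mathcal K_2-P$. For empty $J$, both equal one. Then
$$\mathbb E_0[W^{\otimes J}\mid Y]=\sum_{J=J_1\sqcup J_2}P_{J_1}\otimes R_{J_2}.$$
A set of size $l$ has at most $l^l$ partitions. So for $|J|\le2D$ we have $\|R_J\|\le\delta^{|J|}$, where $\delta=CD^2p^{-c_3}$ and $c_3>0$ does not depend on $c$.

Expand $\mathcal A^{\otimes j}=\sum_{J\subset[2j]}b_JW^{\otimes J}$, with the identity on the factors outside $J$. The coefficient $b_J$ is a product over the $j$ pairs of factors. A pair contributes $\eta$ if $J$ misses it, and $1+\eta$ otherwise. Thus $b_{J_1\cup J_2}\le b_{J_1}(1+1/\eta)^{|J_2|}$, and
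$$\mathbb E_0[\mathcal A^{\otimes j}\mid Y]=\sum_{J_1}P_{J_1}\otimes\sum_{J_2\subset J_1^c}b_{J_1\cup J_2}R_{J_2}.$$
The inner sum is at least $b_{J_1}\{2-(1+(1+1/\eta)\delta)^{2j}\}I$. This is positive once $D\delta\to0$, which holds for $c<c_3/3$. This proves (17).

Keeping only the term $j=0$ in $\mathcal Q$, we obtain
$$\mathbb E_0[\mathbf 1_{\mathcal G}\mathcal Q]\ge\mathbb E_0[\mathbf 1_{\mathcal G}\tilde f^2].\tag{18}$$

**Step 4: Exceptional events.** Expand $\tilde f$ in the orthonormal product polynomials of the independent coordinates of $Y$. There are at most $p^{CD}$ of them of degree at most $D$.

Each standardized coordinate is a standard Gaussian with a random shift of size $O(\sqrt{\log p})$, and the shift is zero with probability at least $1/2$. So a univariate orthonormal polynomial has normalized Hermite coefficients of Euclidean length at most $\sqrt2$.

It follows that each product polynomial, and each of its derivatives, has $L^4$ norm at most $p^{CD}$. Since $\|\mathcal A\|\le Cp^2$, both $\mathcal Q$ and $\tilde f^2$ have $L^2$ norm at most $p^{CD}\mathbb E_0\tilde f^2$.

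Take $c<c_2$. By Cauchy–Schwarz, $\mathcal E^c\cup\mathcal G^c$ contributes only $o(1)\mathbb E_0\tilde f^2$ to the expectations of $|\mathcal Q|$ and $\tilde f^2$. Thus (15) and (18) give
$$\mathbb Ef^2\ge(1-o(1))\,\mathbb E_0\tilde f^2 .$$

**Step 5: The risk bound.** On $\mathcal E$, the polynomials $f$ and $\tilde f$ have the same conditional mean given $W$. Hence
$$|\mathbb E[fW_e]|=\frac{|\mathbb E_0[\tilde fm_e]-\mathbb E_0[\mathbf 1_{\mathcal E^c}\tilde fW_e]|}{\mathbb P_0(\mathcal E)}\le Cp^{-(1+c_1)/2}(\mathbb Ef^2)^{1/2},$$
by (16), (F1) and Step 4. It follows that $\mathbb E(f-W_e)^2\ge\mathbb EW_e^2-Cp^{-1-c_1}$. Summing over the off-diagonal entries and dividing by $p$ gives $\mathcal R(\widehat\Sigma)\ge v-o(1)$. ∎

## References

[1] W. Tian, H. Yang, Z. Lian, L. Zhang, Y. Peng, Machine learning-assisted high-dimensional matrix estimation, arXiv:2603.28346 (2026).

[2] P. Bickel, E. Levina, Covariance regularization by thresholding, Ann. Statist. 36 (2008).

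[3] T. Cai, H. Zhou, Optimal rates of convergence for sparse covariance matrix estimation, Ann. Statist. 40 (2012).

[4] L. Xue, S. Ma, H. Zou, Positive-definite ℓ1-penalized estimation of large covariance matrices, J. Amer. Statist. Assoc. 107 (2012).

[5] J. Bien, R. Tibshirani, Sparse estimation of a covariance matrix, Biometrika 98 (2011).

[6] A. Karan, K. Shah, S. Chen, Y. Eldar, Unrolled denoising networks provably learn optimal Bayesian inference, arXiv:2409.12947 (2024).

[7] R. Dudeja, S. Liu, J. Ma, Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise, arXiv:2405.18081 (2024).

[8] G. Reeves, J. Xu, I. Zadik, The all-or-nothing phenomenon in sparse linear regression, COLT (2019).

[9] J. Barbier, N. Macris, C. Rush, All-or-nothing statistical and computational phase transitions in sparse spiked matrix estimation, arXiv:2006.07971 (2020).

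[10] Q. Berthet, P. Rigollet, Complexity theoretic lower bounds for sparse principal component detection, COLT (2013).

[11] T. Schramm, A. Wein, Computational barriers to estimation from low-degree polynomials, Ann. Statist. 50 (2022).

[12] Y. Sohn, A. Wein, Sharp phase transitions in estimation with low-degree polynomials, STOC (2025).

[13] D. Guo, S. Shamai, S. Verdú, Mutual information and minimum mean-square error in Gaussian channels, IEEE Trans. Inform. Theory 51 (2005).

[14] Y. Yang, A. Barron, Information-theoretic determination of minimax rates of convergence, Ann. Statist. 27 (1999).

[15] Y. Geng, C. Nair, The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages, IEEE Trans. Inform. Theory 60 (2014).

[16] C. Borell, Positivity improving operators and hypercontractivity, Math. Z. 180 (1982).

[17] J. Liu, R. van Handel, S. Verdú, Second-order converses via reverse hypercontractivity, Math. Stat. Learn. 2 (2019).

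[18] F. Augeri, Large deviations of the empirical spectral measure of supercritical sparse Wigner matrices, preprint (2024).

[19] O. Ajanki, L. Erdős, T. Krüger, Quadratic vector equations on complex upper half-plane, Mem. Amer. Math. Soc. 261 (2019).

[20] A. Sidorenko, A partially ordered set of functionals corresponding to graphs, Discrete Math. 131 (1994).

[21] A. Joseph, A. Barron, Fast sparse superposition codes have near exponential error probability for R < C, IEEE Trans. Inform. Theory 60 (2014).

[22] A. Bandeira, R. van Handel, Sharp nonasymptotic bounds on the norm of random matrices with independent entries, Ann. Probab. 44 (2016).

[23] R. Vershynin, High-Dimensional Probability, Cambridge University Press (2018).
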